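# The Exact Penalty of the Marginal Likelihood in Gaussian Hidden Markov Models, and the Sample Size It Needs to Count the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order behavior of the marginal likelihood of univariate Gaussian hidden Markov models with unknown, unequal variances. The true transition probabilities are positive, and the priors have bounded, positive, continuous densities; flat Dirichlet and conjugate priors are allowed. For a fixed model with $K^*$ distinct states, a fit with $K\ge K^*$ states is charged for exactly $K^*(K+1)$ parameters, whereas the Bayesian information criterion (BIC) charges for $K(K+1)$. This corrects the Bayes factor rate stated by Chen, Fuh and Kao (2024).

We then consider weakly separated states that share a common variance and explain a fraction $\delta^2\to0$ of the variance of the data. For almost every hidden chain, the marginal likelihood changes from underestimating $K^*$ to selecting it at $n\sim c\,\delta^{-4}\log(1/\delta)$, and we identify $c$. When the fitted transition probabilities are bounded below and the emission parameters lie in a compact set, the corresponding sample size for BIC is between $K^*+2$ and $2K^*$ times larger. Methods that ignore the time order cannot distinguish the truth from a smaller model until $n$ is at least of order $\delta^{-\max(6,\,4K^*-4)}$.

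## 1 Introduction

The number of states of a hidden Markov model (HMM) often has a scientific meaning, such as the number of conformations of a molecule. Chen, Fuh and Kao (2024) estimate it by maximizing the marginal likelihood. In their simulations this method beats BIC most clearly when the noise is large and the states are many. They also propose a cheaper version that treats the observations as an independent mixture.

A consistency theorem cannot explain these comparisons, since it does not say how much data a method needs. This paper computes the penalty that the marginal likelihood actually applies. From it we derive the sample size, including the constant, at which weakly separated states are counted correctly.

### 1.1 The Model and Notations

A $K$-state Gaussian HMM has parameter $\phi=(Q;\theta_1,\dots,\theta_K)$. Here $Q$ is a transition matrix with positive entries and $\theta_i=(\mu_i,v_i)\in\Theta\subset\mathbb R\times(0,\infty)$. The hidden chain $(X_t)$ is stationary with matrix $Q$. Given the chain, the observations are independent and $Y_t\sim N(\mu_{X_t},v_{X_t})$. There are $K(K+1)$ free parameters.

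We write $P_\phi$ for the law of the process and $p(y_{1:n}\mid\phi)$ for the likelihood. The true law and likelihood are $P^*$ and $p^*$. *White noise* is the one-state model with $\theta_0=(0,1)$, and its likelihood is $p_{\rm w}$. For $\epsilon\ge0$, let $\mathcal Q_K^\epsilon$ be the set of transition matrices whose entries all exceed $\epsilon$.

### 1.2 Brief Literature Review

Overfitted latent variable models are singular, and the coefficient of $\log n$ in their log marginal likelihood is not given by a parameter count (Watanabe, 2009; Drton and Plummer, 2017). Yamazaki and Watanabe (2005) bound this coefficient for HMMs. Rousseau and Mengersen (2011) describe the posterior of overfitted mixtures. Gassiat and Rousseau (2014) and van Havre et al. (2016) obtain HMM analogues under restrictions on the transition prior. We borrow from these three papers the device of combining tests with estimates of prior mass.

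The closest work is Chen, Fuh and Kao (2024), who consider a fixed true model, compact $\Theta$ and $\epsilon>0$. A recent preprint (arXiv:2612.43516) studies consistency and error exponents of BIC, also at a fixed true model.

For nearly equal states, Carrasco, Hu and Ploberger (2014) expand the likelihood around a single regime and identify the scale $n^{-1/4}$ for testing against Markov switching. Abraham, Gassiat and Naulet (2023) and Zhang and Weinberger (2022) give minimax rates for two-state models. Pham et al. (2026) give separation-dependent recovery rates for Gaussian HMMs with known covariance. The mixture case is treated by Heinrich and Kahn (2018) and Wu and Yang (2020). Autocovariances are known to bound the number of states from below (Zhang and Stine, 2001). To our knowledge, none of this work gives the exact penalty for Gaussian HMMs with unequal variances, or a sharp threshold for the selected order.

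### 1.3 Gaussian Hidden Markov Models

Two features make the problem difficult. First, the normal density satisfies $\partial_\mu^2f=2\partial_vf$. A spread in the means can therefore be offset by the variances, and the second-order identifiability usually assumed for mixtures fails (Ho and Nguyen, 2016; Kasahara and Shimotsu, 2018). Second, a flat Dirichlet prior charges chains that mix arbitrarily slowly, and for such chains sample moments need not be close to stationary moments.

We handle the first problem with a volume bound on transition matrices. We handle the second by replacing $Q$ with the empirical transition matrix of the hidden path.

### 1.4 Outline

Section 2 defines the estimators. Section 3 states the results, illustrates the argument, and treats mixture methods. Section 4 concludes. Appendix A proves the results from six lemmas, which are proved in Appendix B.

### 1.5 Contributions

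Under the conditions of Section 3, we obtain:

1. The exact exponent of the overfitted Bayes factor for every true and fitted order, without requiring compact $\Theta$ or $\epsilon>0$.
2. A sharp sample size threshold for generic, weakly separated states with a common true variance.
3. The corresponding threshold for BIC, when $\Theta$ is compact and $\epsilon>0$.
4. Lower bounds showing that the first threshold is optimal up to its logarithm, and that ignoring the time order costs a power of $\delta$.

## 2 Model Selection via Marginal Likelihood

Fix $\epsilon\ge0$ and an upper bound $\overline K$, and put $\Phi_K=\mathcal Q_K^\epsilon\times\Theta^K$. Under the prior $\Pi$, the matrix $Q$ has density $\nu_K$, each $\theta_i$ has density $\pi$, and all are independent. The marginal likelihood and its order estimator are

$$
p_K(y_{1:n})=\int_{\Phi_K}p(y_{1:n}\mid\phi)\,\Pi(d\phi),\qquad 
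\hat K_n^{\rm ML}=\arg\max_{K\le\overline K}p_K(Y_{1:n}).
$$

When $\Theta$ is compact, the likelihood is bounded. We then let $\hat K_n^{\rm BIC}$ minimize

$$
\mathrm{BIC}_K=-2\log\sup_{\phi\in\Phi_K}p(Y_{1:n}\mid\phi)+K(K+1)\log n
$$

over $K\le \overline K$.

## 3 Theoretical Study of the Marginal Likelihood Estimator

We use the following conditions.

1) The density $\pi$ is bounded, vanishes outside $\Theta$, and is continuous and positive on the interior of $\Theta$.

2) Each $\nu_K$ is bounded, vanishes outside $\mathcal Q_K^\epsilon$, and is continuous and positive on $\mathcal Q_K^\epsilon$.

3) The true chain has $K^*\le\overline K$ states and a fixed transition matrix $Q^*$ whose entries exceed $\overline K\epsilon$.

With $\epsilon=0$ and $\Theta=\mathbb R\times(0,\infty)$, these cover flat Dirichlet rows with normal and inverse chi-square priors whose hyperparameters are fixed.

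### 3.1 Consistency and the Exact Rate of Convergence

**Theorem 1.** *Assume 1)–3), and let $\theta_1^*,\dots,\theta^*_{K^*}$ be fixed, distinct interior points of $\Theta$. For $K^*\le K\le\overline K$,*

$$
\frac{-2}{\log n}\log\frac{p_K(Y_{1:n})}{p^*(Y_{1:n})}\xrightarrow{P^*}K^*(K+1).\tag{1}
$$

*For $K<K^*$, the ratio $p_K/p^*$ is $O_{P^*}(n^{-C})$ for every $C$. Hence $\hat K_n^{\rm ML}$ is consistent, and for $K>K^*$,*

$$
p_K(Y_{1:n})/p_{K^*}(Y_{1:n})=n^{-K^*(K-K^*)/2+o_{P^*}(1)}.\tag{2}
$$

**Remark.** For this model, Theorem 1 of Chen, Fuh and Kao (2024, arXiv version) asserts that the ratio in (2) is $O_{P^*}(n^{-(K-K^*)})$. By (2), that bound is false for $K^*=1$ and not sharp for $K^*\ge3$. Their argument applies a Bernstein–von Mises theorem on slices of the parameter space. For $K^*=1$ and $K=2$ the slices are identifiable, but the scores for $\theta_1$ and $\theta_2$ are proportional, so the information matrix is singular. Their consistency conclusion is confirmed, for this model, by Theorem 1.

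### 3.2 Weakly Separated States

Let $K^*\ge2$. Let $u$ be a fixed one-to-one function of the true state, with stationary mean $0$ and variance $1$. Consider standardized data

$$
Y_t=\delta\,u(X_t)+\sqrt{1-\delta^2}\,Z_t,\qquad\delta=\delta_n\to0,\tag{3}
$$

where $(Z_t)$ is white noise independent of the chain. The true variances are equal, but the fitted models do not assume this.

For $Q\in\mathcal Q_K^\epsilon$ and $b\in\mathbb R^K$, let $\gamma(Q,b)=(\operatorname{Cov}(b_{X_0},b_{X_j}))_{j\ge1}$. These sequences form a cone $\Gamma_K\subset\ell^2$. With $\gamma^*=\gamma(Q^*,u)$, define

$$
e_K=\inf_{\gamma\in\Gamma_K}\ \sum_{j\ge1}(\gamma_j-\gamma_j^*)^2 .
$$

Thus $e_K$ measures how well $K$ states can imitate the autocorrelations of the signal. In particular $e_{K^*}=0$.

**Theorem 2.** *Assume 1)–3) and (3), with $\theta_0$ interior to $\Theta$. Suppose $n\delta^4/\log n\to\tau\in[0,\infty)$. For every $K\le\overline K$,*

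$$
\frac{-2}{\log n}\log\frac{p_K(Y_{1:n})}{p^*(Y_{1:n})}\xrightarrow{P^*}\tau e_K+K+1.\tag{4}
$$

*If in addition $\epsilon>0$ and $\Theta$ is compact, then*

$$
\frac{\mathrm{BIC}_K+2\log p^*(Y_{1:n})}{\log n}\xrightarrow{P^*}\tau e_K+K(K+1).\tag{5}
$$

The two criteria measure lack of fit identically. The penalty is linear in $K$ for the marginal likelihood and quadratic for BIC.

Call $(Q^*,u)$ *nondegenerate* if the Hankel matrix $(\gamma^*_{i+j-1})_{1\le i,j<K^*}$ is invertible. Its determinant is a rational function of $(Q^*,u)$. By the Vandermonde formula, it is nonzero when $Q^*$ is symmetric with distinct nonzero eigenvalues and $u$ has a component along each nonconstant eigenvector. So almost every pair is nondegenerate.

A sequence in $\Gamma_K$ has Hankel rank at most $K-1$; see (7) below. Nondegeneracy therefore gives $e_K>0$ for all $K<K^*$. Minimizing the limits in (4) and (5) over $K$ now proves the following.

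**Corollary 3.** *In the setting of Theorem 2, let $(Q^*,u)$ be nondegenerate, and put*

$$
\tau_{\rm ML}=\max_{K<K^*}\frac{K^*-K}{e_K},\qquad
\tau_{\rm BIC}=\max_{K<K^*}\frac{(K^*-K)(K^*+K+1)}{e_K}.
$$

*With probability tending to one, $\hat K_n^{\rm ML}<K^*$ if $\tau<\tau_{\rm ML}$, and $\hat K_n^{\rm ML}=K^*$ if $\tau_{\rm ML}<\tau<\infty$. When $\epsilon>0$ and $\Theta$ is compact, the same holds for $\hat K_n^{\rm BIC}$ with $\tau_{\rm BIC}$. Moreover,*

$$
K^*+2\le\tau_{\rm BIC}/\tau_{\rm ML}\le2K^*.
$$

A threshold $\tau$ corresponds to $n\sim4\tau\,\delta^{-4}\log(1/\delta)$. The last display is thus a ratio of sample sizes, and the power of $\delta$ does not depend on $K^*$. For two states with second eigenvalue $\lambda\ne0$, we get $\tau_{\rm ML}=(1-\lambda^2)/\lambda^2$, and BIC needs asymptotically four times as many observations.

**Remark.** The simulations of Chen, Fuh and Kao (2024) use matrices with a single nontrivial eigenvalue, which are degenerate when $K^*\ge3$. Theorem 2 still applies. With $\epsilon=0$ we have $e_2=0$, so the marginal likelihood finds at most two states at these sample sizes. Corollary 3 agrees qualitatively with their comparison but is not a formula for their tables.

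### 3.3 Illustration of the Proof Strategy

Fit two states to white noise. Let $w$ be the stationary law of the fitted chain and $\lambda$ its second eigenvalue. Matching the mean and variance of the data to accuracy $n^{-1/2}$ costs prior mass $n^{-1}$. Matching the lag-one autocovariances of $Y_t$ and $Y_t^2$ requires

$$
w_1w_2\,|\lambda|\,|\theta_1-\theta_2|^2\lesssim n^{-1/2}.
$$

One can make a state rare, make the chain nearly independent, or bring $\theta_1$ within $n^{-1/4}$ of $\theta_2$ in the plane. Each option has prior mass about $n^{-1/2}$. The total is $n^{-3/2}$, as in (1).

In general the upper bound has three steps:

(i) Show that the empirical transitions of the hidden path have a bounded density in suitable coordinates.

(ii) Bound the volume of the set of chains that reproduce the observed autocovariances.

(iii) Given the hidden path, bound the probability that the noise makes up the remaining discrepancy. This produces the term $\tau e_K$.

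Expansions of the likelihood give the matching lower bounds.

### 3.4 Connections with Model Selection of Mixture Models

Treating an HMM as an independent mixture can give valid inference about its order (Dannemann and Holzmann, 2008). Chen, Fuh and Kao (2024) compare the two approaches through their overfitting rates. For weakly separated states, the difference lies in the sample size required.

**Proposition 4.** *Consider (3), with $Q^*$ fixed and positive.*

*(a) If $n\delta^4=O(1)$, then $P^*$ is contiguous to white noise. Every order estimator that is consistent for white noise then returns $1$ with $P^*$-probability tending to one.*

*(b) If $n\delta^6\to0$, the total variation distance between the laws of the unordered sample under $P^*$ and under white noise tends to zero. If $n\delta^{4K^*-4}\to0$, the same holds with white noise replaced by a suitable independent normal mixture with $K^*-1$ components.*

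The mixture marginal likelihood depends only on the unordered sample. For a nondegenerate five-state chain, it needs at least order $\delta^{-16}$ observations to tell the truth from a four-state model. The HMM marginal likelihood selects five states at order $\delta^{-4}\log(1/\delta)$.

## 4 Conclusions

For univariate Gaussian HMMs satisfying 1)–3), the marginal likelihood charges for $K^*(K+1)$ parameters at a fixed truth. For weakly separated states it charges for only $K+1$. The second formula locates the sample size at which such states are counted, and quantifies the advantage over BIC.

We have not treated sequences with $\delta\to0$ and $n\delta^4/\log n\to\infty$, sharp thresholds for degenerate chains, weakly separated states with unequal true variances, or BIC with $\epsilon=0$.

## Appendix A. Proofs of the Main Theorems

### A.1 Conventions and Key Lemmas

The symbol $\tilde O$ hides a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$, uniformly in the parameters under discussion. Put

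$$
\eta=\sqrt{(\log n)/n},\qquad M=\lceil\log^2n\rceil,\qquad\Theta_n=\{|\mu|\le\log n,\ 0<v\le4\log^2n\}.
$$

For a probability vector $w$, write $D_w=\operatorname{diag}(w)$ and $\|b\|_w^2=\sum_i w_ib_i^2$.

**Moments.** For a polynomial $g$, let $\bar g(\theta)$ be its mean under $N(\mu,v)$. We also write $\bar g$ for the vector $(\bar g(\theta_i))_{i\le K}$. Let $H_l$ be the probabilists' Hermite polynomials and $h_l=\bar H_l$, so that

$$
\sum_{l\ge0}h_l(\theta)z^l/l!=\exp\{\mu z+(v-1)z^2/2\}.\tag{6}
$$

For a multi-index $a=(a_0,\dots,a_M)$, set

$$
H_a(t)=\prod_jH_{a_j}(Y_{t-j}),\qquad m_a(\phi)=E_\phi H_a(t),\qquad\hat m_a=\frac1n\sum_{t=M+1}^nH_a(t).
$$

We use three standard facts, for bounded $|a|$ and emission parameters in $\Theta_n$.

- **(F1)** Given the hidden path, $\hat m_a$ is within $\tilde O(n^{-1/2})$ of its conditional mean, except with negligible probability.
- **(F2)** If the entries of $Q$ are bounded below by a positive constant, then $\hat m_a-m_a(\phi)=\tilde O(n^{-1/2})$, except with negligible probability.
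- **(F3)** Under the same lower bound, $\log p(y_t\mid y_{1:t-1},\phi)-\log p(y_t\mid y_{t-M:t-1},\phi)$ is negligible, uniformly in $y$.

For (F1) and (F2), truncate at $|Y_t|\le\log^3n$, split the sum into $3M$ sums with spacing $3M$, and apply the Azuma–Hoeffding inequality. In (F1) the terms of each sum are independent. In (F2) their conditional means differ negligibly from $m_a$. Fact (F3) is geometric forgetting of the filter (Douc, Moulines and Rydén, 2004).

**Flows.** A *flow* is a positive $K\times K$ matrix $F$ of total mass one whose row sums and column sums are the same vector $w$. It specifies the stationary chain with matrix $D_w^{-1}F$. On the $K(K-1)$-dimensional set of flows, define the measure

$$
\Lambda(dF)=\prod_iw_i^{-(K-1)}\,dF .
$$

Let $A$ be the restriction of $D_w^{-1}F$ to the mean-zero functions in $L^2(w)$. It is a contraction of a space of dimension $K-1$. With $[b]=b-(w\cdot b)\mathbf 1$,

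$$
\operatorname{Cov}(b_{X_0},b'_{X_j})=\langle[b],A^j[b']\rangle_w.\tag{7}
$$

**The reference model.** Fix an HMM $\phi^\circ$ with $r$ states, stationary law $w^\circ$, and distinct emission parameters $\theta_1^\circ,\dots,\theta_r^\circ$. It will be the truth in Theorem 1 and white noise in Theorem 2. Put

$$
\rho(\theta)=\min_k|\theta-\theta_k^\circ|,\qquad V=\sum_iw_i\,\rho(\theta_i)^2.
$$

**Lemma 5.** *Let $(A,B,G)$ range over a fixed bounded subset of $\mathbb R^{d\times d}\times\mathbb R^{d\times p}\times\mathbb R^{p\times d}$. For every $s\in(0,1)$, and uniformly in matrices $W_0,\dots,W_{d-1}$, the set where $\|GA^jB-W_j\|\le x$ for $0\le j<d$ has volume $O(x^{spd})$.*

**Lemma 6.** *There are $R_0$, $C$ and $c>0$ with the following properties.*

*(a) Among polynomials $g$ of degree at most $R_0$, the values and gradients of $\bar g$ at $\theta_1^\circ,\dots,\theta_r^\circ$ can be prescribed arbitrarily.*

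*(b) Let $\mathcal Z$ be a basis of the space of such $g$ with $\bar g(\theta_k^\circ)=0$ for all $k$. Then $\rho(\theta)^2$ and $\sum_{g\in\mathcal Z}\bar g(\theta)^2$ agree up to a factor $C(1+|\theta|)^C$.*

*(c) For every probability vector $w$ and all $\theta_1,\dots,\theta_K$,*

$$
V\le C\big(1+\max_i|\theta_i|\big)^C\max_{l\le R_0}\Big|\sum_iw_ih_l(\theta_i)-\sum_kw_k^\circ h_l(\theta_k^\circ)\Big|^c .
$$

Fix an integer $L\ge K$. Let $\mathcal I$ index the products $H_l(Y_{t-j})H_{l'}(Y_t)$ with $0\le l,l'\le R_0$ and $1\le j\le L$. For $x=n^{-1/2}\log^{C_0}n$, with any fixed $C_0$, let

$$
\mathcal S=\{(F,\theta):\ \theta\in\Theta_n^K,\ |m_a(F,\theta)-m_a(\phi^\circ)|\le x\text{ for all }a\in\mathcal I\}.
$$

**Lemma 7.** *For large $n$, we have $V\le n^{-c}$ on $\mathcal S$ for some $c>0$. If $K<r$, then $\mathcal S$ is empty. If $K\ge r$, then $(\Lambda\otimes\mathrm{Leb})(\mathcal S)\le n^{-r(K+1)/2+o(1)}$.*

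**Lemma 8.** *From a hidden path $X_{1:n}$ and an independent randomization, one can construct a flow $\hat F$, with marginal $w$ and transition matrix $\hat Q$, such that each $w_i$ is within $1/n$ of the frequency of state $i$ and the following hold.*

*(a) If $\phi$ is drawn from a bounded density and the path from $P_\phi$, then $(\hat F,\theta)$ has a density with respect to $\Lambda\otimes\mathrm{Leb}$ that is bounded uniformly in $n$.*

*(b) Except with probability that is negligible uniformly in $Q$, the three numbers*

$$
\frac1n\sum_{t>M}b_{X_{t-j}}b'_{X_t},\qquad b^\top D_wQ^jb',\qquad b^\top D_w\hat Q^jb'
$$

*differ by $\tilde O(n^{-1/2}\|b\|_w+n^{-1})$, for $1\le j\le L$ and all $b,b'$ with entries $\tilde O(1)$.*

For the next lemma, fix $c>0$ and an integer $R\ge8/c$. Let $\mathcal J=\{a:a_0\ge1,\ |a|\le R\}$ and $\langle m,m'\rangle=\sum_{a\in\mathcal J}m_am'_a/a!$, with norm $\|m\|$. Note that $|\mathcal J|=\tilde O(1)$.

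**Lemma 9.** *Suppose the entries of $Q$ are bounded below by a positive constant, $\max_i|\theta_i-\theta_0|\le n^{-c}$, and $\|m(\phi)\|=\tilde O(n^{-1/2})$. Suppose the data satisfy*

$$
\max_t|Y_t|\le\log n,\qquad\hat m_a=\tilde O(n^{-1/2})\quad\text{for }1\le|a|\le2R.\tag{8}
$$

*Then, uniformly in such parameters and data,*

$$
\log\frac{p(Y_{1:n}\mid\phi)}{p_{\rm w}(Y_{1:n})}=n\langle m(\phi),\hat m\rangle-\frac n2\|m(\phi)\|^2+o(1).
$$

**Lemma 10.** *Let $e_{K,L}=\inf_{\gamma\in\Gamma_K}\sum_{j\le L}(\gamma_j-\gamma_j^*)^2$. Then $e_{K,L}\to e_K$ as $L\to\infty$.*

### A.2 Proof of Theorem 1

**Upper bound on $p_K$.** For any event $\mathcal E$ and function $q\ge0$, Markov's inequality gives

$$
P^*\big(\mathcal E\cap\{q(Y_{1:n})>z\,p^*(Y_{1:n})\}\big)\le z^{-1}\int_{\mathcal E}q.\tag{9}
$$

Define

$$
\mathcal E_n=\{|\hat m_a-m_a(\phi^\circ)|\le n^{-1/2}\log n\text{ for all }a\in\mathcal I\}.
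$$

Let $\mathcal E_n^-$ be this event with the tolerances halved, intersected with $\{\max_t|Y_t|\le\log n\}$. By Chebyshev's inequality and the Gaussian tail bound, $P^*(\mathcal E_n^-)\to1$.

We first remove large emission parameters. Obtain a prior $\Pi_n$ from $\Pi$ by replacing each $\theta_i\notin\Theta_n$ with an independent uniform point of $[0,1]\times[1,2]$. Its density is bounded uniformly in $n$. Couple the two observation sequences so that they share the hidden path and differ only at visits to replaced states.

If $\theta\notin\Theta_n$, then $N(\mu,v)$ gives mass at most $1/2$ to $[-\log n,\log n]$. So the probability that $\mathcal E_n^-$ occurs with more than $M$ such visits is at most $2^{-M}$. On $\mathcal E_n^-$ with at most $M$ such visits, the statistics of the two sequences differ by $\tilde O(1/n)$, except with negligible probability. Hence

$$
\int_{\mathcal E_n^-}p_K\le\int P_\phi(\mathcal E_n)\,\Pi_n(d\phi)+\text{negligible}.\tag{10}
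$$

Let $\mathcal R$ be the event that the conclusion of Lemma 8(b) holds and $(\hat F,\theta)\in\mathcal S$. It depends only on $\phi$, the hidden path and the randomization.

Given the path, the mean of $\hat m_a$ for $a\in\mathcal I$ is the first number in Lemma 8(b), with $b=h_l$ and $b'=h_{l'}$. The third number is $m_a(\hat F,\theta)$. Thus, by (F1), if $C_0$ is large enough,

$$
P_\phi(\mathcal E_n\setminus\mathcal R)\text{ is negligible, uniformly over }\theta\in\Theta_n^K\text{ and }Q.\tag{11}
$$

Lemmas 7 and 8(a) give

$$
\int P_\phi(\mathcal R)\,\Pi_n(d\phi)\le n^{-r(K+1)/2+o(1)},\tag{12}
$$

and the integral is zero if $K<r$. With $r=K^*$, displays (9)–(12) prove the upper bound on $p_K$ in (1) and the claim for $K<K^*$.

**Lower bound on $p_K$.** Let $K\ge r=K^*$. Partition the fitted states into nonempty groups $S_1,\dots,S_r$. Define $\phi^\sharp$ by $\theta_i=\theta_k^*$ and $q_{ii'}=q^*_{kk'}/|S_{k'}|$ for $i\in S_k$ and $i'\in S_{k'}$. By 1)–3), the prior density is bounded below near $\phi^\sharp$.

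For nearby parameters, write $L^2(w)=\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_1$ consists of the functions that are constant on groups. Choose orthonormal bases of these spaces smoothly in $w$. Then the following are smooth local coordinates:

- $\psi$ consists of the $(1,1)$ block of $Q$, viewed as an $r$-state transition matrix, and the $w$-weighted group averages of the $\theta_i$. It has dimension $r(r+1)$.
- $\omega$ consists of the two off-diagonal blocks of $Q$ and the deviations of the $\theta_i$ from their group averages. It has dimension $2(r-1)(K-r)+2(K-r)=2r(K-r)$.
- $\chi$ consists of the within-group proportions of $w$ and the $(2,2)$ block of $Q$.

The likelihood of a window is $\langle\mathbf 1,\,E(y_0)QE(y_1)\cdots QE(y_j)\mathbf 1\rangle_w$, where $E(y)$ is the diagonal matrix of emission densities. At $\omega=0$ every factor is block diagonal, so this equals the $r$-state likelihood at $\psi$. Its derivative in $\omega$ at $\omega=0$ involves only the $(1,1)$ blocks of the derivatives of the factors. These blocks vanish, because the deviations have mean zero in each group.

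Fix $\kappa>0$ and put $\zeta=n^{-1/4-\kappa}$. Let $\mathcal B_n$ be the set where $|\psi-\psi^*|\le\zeta^2$, $|\omega|\le\zeta$, and $\chi$ is in a small fixed neighborhood of $\chi^\sharp$. Then $\Pi(\mathcal B_n)\ge c\,\zeta^{2r(K+1)}$.

Consider a window of length at most $M+1$ with all $|y_t|\le\log n$. Every complete-data log-likelihood has first and second derivatives $\tilde O(1)$. Taylor's formula at $(\psi^*,0,\chi)$ therefore shows that the window likelihood ratio against $p^*$ is $1+\tilde O(\zeta^2)$ on $\mathcal B_n$. By (F3),

$$
\xi_t:=\frac{p(Y_t\mid Y_{1:t-1},\phi)}{p^*(Y_t\mid Y_{1:t-1})}-1=\tilde O(\zeta^2)\quad\text{on }\Big\{\max_{s\le t}|Y_s|\le\log n\Big\}.
$$

The $\xi_t$ are martingale differences under $P^*$. Restricting them to this event changes their conditional means negligibly. Since $n\zeta^4=n^{-4\kappa}$, we get $\sum_t\log(1+\xi_t)\to0$ in probability, with bounds uniform over $\phi\in\mathcal B_n$.

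By Fubini's theorem, $p_K/p^*\ge\Pi(\mathcal B_n)/4$ with probability tending to one. Letting $\kappa\downarrow0$ proves (1). The remaining claims follow. ∎

### A.3 Proof of Theorem 2

The reference model is now white noise, so $r=1$. By (6), the true states satisfy $h_l(\theta_i^*)=\delta^lH_l(u_i)$. Thus, for $a\neq0$, the true moments $m_a^*$ are as follows:

- $\delta^2\gamma_j^*$ for the product $Y_{t-j}Y_t$;
- zero for the other indices with $|a|\le2$;
- $O(\delta^3)$ for $|a|\ge3$.

Also $\delta^2/\eta\to\sqrt\tau$. By (F2), condition (8) holds with $P^*$-probability tending to one.

**Upper bound on $p_K$.** Let $\hat\gamma_j=n^{-1}\sum_{t>M}Y_{t-j}Y_t$ for $j\le L$. In this step all sequences are truncated to $L$ lags. Put

$$
\mathcal E_n'=\mathcal E_n\cap\{|\hat\gamma-\delta^2\gamma^*|\le n^{-1/2}(\log n)^{1/4}\}.
$$

With tolerances halved, this event still has $P^*$-probability tending to one, and (10) holds for it as well.

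Condition on $\phi$, the hidden path and the randomization, and suppose that $\mathcal R$ holds. Let $\bar\gamma$ be the conditional mean of $\hat\gamma$. By Lemma 7, $\|\mu\|_w^2\le V\le n^{-c}$. By the definition of $\mathcal S$, $|w\cdot\mu|\le x$. We claim that

$$
\operatorname{dist}(\bar\gamma,\Gamma_K)=o(\eta).\tag{13}
$$

If $\epsilon=0$, Lemma 8(b) gives $\bar\gamma=\gamma(\hat Q,\mu)+o(\eta)$, and $\hat Q\in\mathcal Q_K^0$.

If $\epsilon>0$, the same lemma with $b=\mathbf 1$ gives $wQ-w=\tilde O(n^{-1/2})$. By Doeblin's contraction, $w$ is within $\tilde O(n^{-1/2})$ of the stationary law of $Q$. In particular $w_i\ge\epsilon/2$, so $\max_i|\mu_i|=O(n^{-c/2})$. Lemma 8(b) then gives $\bar\gamma=\gamma(Q,\mu)+o(\eta)$. This proves (13).

Since $\Gamma_K$ is a cone, (13) implies

$$
|\delta^2\gamma^*-\bar\gamma|\ge\eta\big(\sqrt{\tau e_{K,L}}-o(1)\big).
$$

Suppose $\tau e_{K,L}>0$, and let $\alpha$ be the unit vector in the direction of $\delta^2\gamma^*-\bar\gamma$. On $\mathcal E_n'$, the variable $T=n\,\alpha\cdot(\hat\gamma-\bar\gamma)$ is at least $n\eta(\sqrt{\tau e_{K,L}}-o(1))$.

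Write $n\alpha\cdot\hat\gamma=Y^\top BY$, where $B$ is symmetric, has zero diagonal, and satisfies $\|B\|\le\sqrt L$. Conditionally, $Y=y^0+\Sigma Z$, with $y_t^0=\mu_{X_t}$, $\Sigma=\operatorname{diag}(\sqrt{v_{X_t}})$ and $Z$ standard normal. Since $V\le n^{-c}$,

$$
\operatorname{Var}T=4|\Sigma By^0|^2+2\|\Sigma B\Sigma\|_{\rm F}^2\le\tilde O(n^{1-c}+1)+\sum_tv_{X_t}^2=n(1+o(1)).
$$

Diagonalizing $\Sigma B\Sigma$ gives, for small $s>0$,

$$
\log Ee^{sT}\le\frac{s^2\operatorname{Var}T}{2(1-2s\|\Sigma B\Sigma\|)},\qquad\|\Sigma B\Sigma\|=\tilde O(1).
$$

Chernoff's bound with $s=\eta\sqrt{\tau e_{K,L}}$ shows that $\mathcal E_n'$ has conditional probability at most $n^{-\tau e_{K,L}/2+o(1)}$. This is trivially true when $\tau e_{K,L}=0$. Together with (11), we obtain, uniformly over $\mathcal Q_K^\epsilon\times\Theta_n^K$,

$$
P_\phi(\mathcal E_n')\le n^{-\tau e_{K,L}/2+o(1)}P_\phi(\mathcal R)+\text{negligible}.\tag{14}
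$$

Integrate with respect to $\Pi_n$, apply (9), (10) and (12), and let $L\to\infty$ using Lemma 10. This gives the upper bound on $p_K$ in (4).

**Lower bounds on $p_K$ and on the maximum likelihood.** Fix $\kappa>0$. Choose $Q^\sharp\in\mathcal Q_K^\epsilon$ and $b^\sharp$ with

$$
\|\gamma(Q^\sharp,b^\sharp)-\sqrt\tau\,\gamma^*\|_{\ell^2}^2<\tau e_K+\kappa.
$$

The map $\theta\mapsto(h_1,h_2)=(\mu,\mu^2+v-1)$ has Jacobian one. Write $h_1(\theta_i)=\sqrt\eta\,b_i$ and $h_2(\theta_i)=\sqrt\eta\,b_i'$. Let $\mathcal B_n$ be the set of parameters such that:

- $Q$, $(b_i-b_K)_i$ and $(b_i'-b_K')_i$ lie in small fixed neighborhoods of $Q^\sharp$, $(b_i^\sharp-b_K^\sharp)_i$ and $0$, respectively;
- the stationary means of $h_1$ and $h_2$ are at most $n^{-1/2}$ in absolute value.

Then $\Pi(\mathcal B_n)\ge c\,\eta^{K-1}n^{-1}\ge c\,n^{-(K+1)/2}$.

By (6), $h_3=3h_1h_2-2h_1^3$ and $h_4=3h_2^2-2h_1^4$. On $\mathcal B_n$, also $h_l=O(\eta^{3/2})$ for $l\ge5$. So for some $\lambda<1$, the coordinates of $m(\phi)$ are:

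| Product | Mean under $\phi\in\mathcal B_n$ |
|---|---|
| $H_1(Y_t)$ or $H_2(Y_t)$ | $O(n^{-1/2})$ |
| $H_3(Y_t)$ or $H_4(Y_t)$ | $O(\eta\lvert b'\rvert+\eta^{3/2})$ |
| $Y_{t-j}Y_t$ | $\eta\,\gamma_j(Q,b)+O(1/n)$ |
| the other $H_l(Y_{t-j})H_{l'}(Y_t)$ with $l,l'\in\{1,2\}$ | $O(\eta\lvert b'\rvert\lambda^j+1/n)$ |
| all remaining products | $O(\eta^{3/2})$ |

If the neighborhoods are small enough, it follows that $n\|m(\phi)-m^*\|^2\le(\tau e_K+2\kappa)\log n$ on $\mathcal B_n$ for large $n$. Apply Lemma 9 with $c=1/5$ to $\phi$ and to the truth:

$$
\log\frac{p(Y_{1:n}\mid\phi)}{p^*(Y_{1:n})}=-\frac n2\|m(\phi)-m^*\|^2+n\langle m(\phi)-m^*,\hat m-m^*\rangle+o(1).\tag{15}
$$

If $a$ spans $j$ lags, geometric mixing gives $E^*(\hat m_a-m_a^*)^2\le C(1+j)/n$. By the table, the second term on the right of (15) has $L^1(P^*)$ norm $O(\sqrt{\log n})$, uniformly on $\mathcal B_n$.

The prior average of (15) over $\mathcal B_n$ is therefore at least $-\frac12(\tau e_K+2\kappa+o_{P^*}(1))\log n$. This bounds the maximum likelihood from below. Jensen's inequality gives the same bound for $\log(p_K/p^*)$, with $\log\Pi(\mathcal B_n)$ added. Letting $\kappa\downarrow0$ completes (4) and gives one half of (5).

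**Upper bound on the maximum likelihood.** Now $\epsilon>0$ and $\Theta$ is compact. Stationary weights exceed $\epsilon$. So by Lemma 6(c) there is $c>0$ such that $\max_i|\theta_i-\theta_0|\le n^{-c}$, for large $n$, whenever the marginal Hermite moments of orders $1,\dots,R_0$ are $\tilde O(n^{-1/2})$. Take $R\ge\max(R_0,8/c)$. Let $\mathcal G_n$ be the event (8), with a power of $\log n$ large enough that $P^*(\mathcal G_n)\to1$.

On $\mathcal G_n$ the log-likelihood has Lipschitz constant $\tilde O(n)$. It therefore suffices to maximize over an $n^{-2}$-net of $\Phi_K$, which can be chosen of polynomial size. Call a net point *far* if $\max_{a\in\mathcal J}|m_a(\phi)|>n^{-1/2}\log^{C_1}n$. For large $C_1$, (F2) makes $P_\phi(\mathcal G_n)$ negligible at every far point. Lemma 9 applies to all other net points.

Group those other points by the cell that contains $m(\phi)$ in a cubic grid of mesh $n^{-1/2}\log^{-C_2}n$. Shift the grid so that no point lies on a cell boundary. For large $C_2$, Lemma 9 shows that log-likelihoods in the same cell differ by $o(1)$ on $\mathcal G_n$.

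To count occupied cells we use the theorem of Warren (1968): $N$ real polynomials of degree at most $D$ in $d\le N$ variables take at most $(4eDN/d)^d$ sign vectors in $\{-1,1\}^N$. Each $m_a$ is a polynomial of degree $\tilde O(1)$ in the boundedly many variables $(w,Q,\theta)$. There are $\tilde O(1)$ relevant grid hyperplanes. So only $\tilde O(1)$ cells are occupied.

Choose one net point in each occupied cell. On $\mathcal G_n$, the maximum likelihood is at most twice the sum of the likelihoods at these points and at the far points. By (14),

$$
\int_{\mathcal G_n\cap\mathcal E_n'}\ \sup_{\phi\in\Phi_K}p(y_{1:n}\mid\phi)\,dy_{1:n}\le n^{-\tau e_{K,L}/2+o(1)}.
$$

Inequality (9) and Lemma 10 finish the proof of (5). ∎

### A.4 Proof of Proposition 4

(a) By Lemma 9,

$$
\log(p^*/p_{\rm w})=\tfrac n2\|m^*\|^2+n\langle m^*,\hat m-m^*\rangle+o_{P^*}(1).
$$

The moment and variance bounds of Section A.3 show that this is $O_{P^*}(1)$ when $n\delta^4=O(1)$. Tightness of the likelihood ratio under $P^*$ gives contiguity.

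(b) We first compare $P^*$ with independent sampling from its marginal density $f^*$. See Han and Niles-Weed (2024) for general comparisons of this kind.

The law of the unordered sample depends on the hidden labels only through their counts. Draw the Markov labels and the independent labels separately. Their counts differ by $O_P(\sqrt n)$, so the two samples can share all but $J=O_P(\sqrt n)$ observations.

Let $f_i$ be the true emission densities, and let $f_\circ$ be the density proportional to $\min_if_i$. As $\delta\to0$, eventually $f_i\ge f_\circ/2$, and $\kappa:=\max_i\int f_i^2/f_\circ-1\to0$. Use a fair coin to decide whether each shared observation is drawn from $f_\circ$ or from $2f_i-f_\circ$. With probability tending to one, $N\ge n/3$ of them are drawn from $f_\circ$.

Condition on the counts, the coins and the other shared observations. In either sample, put the remaining $N+J$ observations in random order. Let $H$ be the size of the overlap of two independent uniform $J$-subsets of an $(N+J)$-set. Expanding the squared likelihood ratio shows that the chi-square divergence from $f_\circ^{\otimes(N+J)}$ is at most

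$$
E(1+\kappa)^H-1\le\exp(\kappa J^2/N)-1=o_P(1).
$$

Here we used $E\binom Hj\le\binom Jj(J/N)^j$. So the total variation distance between the two unordered samples tends to zero.

It remains to compare marginals. By Hermite orthogonality, the chi-square divergence of $f^*$ from $N(0,1)$ is

$$
\sum_{l\ge3}\delta^{2l}\big(EH_l(u(X_0))\big)^2/l!=O(\delta^6).
$$

This proves the first claim.

For the second, we use the moment matching argument of Wu and Yang (2020). Gauss quadrature gives a variable $u'$ with $K^*-1$ values whose first $2K^*-3$ moments match those of $u(X_0)$. Let $f'$ be the marginal in (3) with $u'$ in place of $u(X_t)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density with $\sigma^2=1-\delta^2$. Since $Eu'=0$, Jensen's inequality gives $f'\ge c\,\varphi_\sigma$. Hence

$$
\int\frac{(f^*-f')^2}{f'}\le C\sum_{l\ge2K^*-2}\frac{(\delta/\sigma)^{2l}\,\big(Eu(X_0)^l-Eu'^l\big)^2}{l!}=O(\delta^{4K^*-4}),
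$$

which proves the second claim. ∎

## Appendix B. Proofs of the Key Lemmas

**Proof of Lemma 5.** Let $\Delta(A,B)$ be the largest absolute $d\times d$ minor of the Krylov matrix $(B,AB,\dots,A^{d-1}B)$. Given $(A,B)$, each row of $G$ lies in a set of volume at most $(2x)^d/\Delta$. So the admissible $G$ have volume at most

$$
C\min(1,x^d/\Delta)^p\le Cx^{spd}\Delta^{-sp}.
$$

It suffices to show, by induction on $d$, that $\Delta^{-sp}$ is locally integrable.

By symmetry, assume that the first column of $B$ is the longest. Write $B=t\,(e,\tilde B)$, where $t>0$, $e$ is a unit vector and $\tilde B$ is bounded. Then

$$
dB=t^{pd-1}\,dt\,de\,d\tilde B,\qquad\Delta(A,B)=t^d\,\Delta(A,(e,\tilde B)).
$$

The integral over $t$ is finite because $s<1$. This settles $d=1$.

For $d>1$, rotate so that $e$ is the first coordinate vector, and let $P$ delete the first coordinate. Put $A'=PAP^\top$ and $B'=(PAe,P\tilde B)$. Since $P^\top P=I-ee^\top$, every column of $P^\top A'^jB'$ with $j\le d-2$ is a combination, with bounded coefficients, of columns of the Krylov matrix of $(A,(e,\tilde B))$. Taking the determinant of $e$ together with $d-1$ such columns gives

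$$
\Delta(A',B')\le C\,\Delta(A,(e,\tilde B)).
$$

The entries of $(A',B')$ are distinct entries of $(A,\tilde B)$, and $B'$ again has $p$ columns. The induction hypothesis applies. ∎

**Proof of Lemma 6.** The functions $z^j\exp(\mu z+vz^2/2)$ with distinct $(j,\mu,v)$ are linearly independent, since they grow at different rates as $z\to\infty$. By (6), the $3r$ value and derivative functionals in (a) are linearly independent on the space of all polynomials. They are therefore independent on the polynomials of some bounded degree. This proves (a).

Allow $v=0$, so that the parameter sets are closed. The same linear independence has two consequences:

- If $\bar g(\theta)=0$ for every polynomial $g$ such that $\bar g$ vanishes at all $\theta_k^\circ$, then $\rho(\theta)=0$.
- If the differences in (c) vanish for every $l$, then $V=0$.

By Hilbert's basis theorem, polynomials of bounded degree suffice in both statements. Enlarge $R_0$ accordingly.

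We now use the Łojasiewicz inequality in the following form (Bochnak, Coste and Roy, 1998, Section 2.6). If $f_1,f_2$ are continuous semialgebraic functions on a closed semialgebraic set, and $f_2=0$ implies $f_1=0$, then $|f_1(z)|\le C(1+|z|)^C|f_2(z)|^c$ for some $C,c>0$. This gives (c).

Taking $f_1=1$ shows that $\sum_{\mathcal Z}\bar g^2$ is at least an inverse polynomial in $1+|\theta|$ outside small open balls around the $\theta_k^\circ$. Inside these balls it is at least $c\rho^2$, by (a). The reverse bound in (b) holds because each $\bar g$ is a polynomial vanishing at the $\theta_k^\circ$. ∎

**Proof of Lemma 7.** Lemma 6(c) gives $V\le n^{-c}$ on $\mathcal S$. By Lemma 6(a), choose polynomials $g_k$ and $g_{k,l}$, for $k\le r$ and $l=1,2$, that are dual to the values and partial derivatives at the reference points. Thus $\bar g_k(\theta_k^\circ)=1$ and $\partial_l\bar g_{k,l}(\theta_k^\circ)=1$, and all their other values and first derivatives at reference points vanish.

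Let $S_k$ be the set of states whose nearest reference point is $\theta_k^\circ$, with ties broken arbitrarily. Then

$$
w(S_k)=w\cdot\bar g_k+\tilde O(V)=w_k^\circ+o(1).
$$

Each $S_k$ is nonempty, so $\mathcal S$ is empty if $K<r$. Assume $K\ge r$ from now on.

*Step 1: coordinates.* The weights $w'=(w_1,\dots,w_{K-1})$ and the leading $(K-1)\times(K-1)$ block of $F$ are affine coordinates on flows. Let the columns of $U$ be an orthonormal basis of $(\sqrt w)^\perp$. In the corresponding basis for $A$,

$$
F=ww^\top+D_w^{1/2}UAU^\top D_w^{1/2}.
$$

The leading block is $w'w'^\top+JAJ^\top$, where $J$ consists of the first $K-1$ rows of $D_w^{1/2}U$. The matrix $JJ^\top=\operatorname{diag}(w')-w'w'^\top$ has determinant $\prod_{i\le K}w_i$. So $A\mapsto JAJ^\top$ has Jacobian $\prod_iw_i^{K-1}$. Up to a constant,

$$
\Lambda(dF)=dw\,dA,\qquad\|A\|\le1.
$$

*Step 2: the volume of admissible $A$.* We claim that, for fixed $(w,\theta)$, this volume is at most

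$$
n^{o(1)}\,x^{(r-1)(K-1)}\min(1,x/V)^{K-1}.\tag{16}
$$

The Gram matrix of $[\bar g_1],\dots,[\bar g_{r-1}]$ converges to the invertible matrix $(w_k^\circ1_{k=k'}-w_k^\circ w_{k'}^\circ)_{k,k'<r}$. Choose an orthonormal basis $\beta_1,\dots,\beta_{r-1}$ of their span. Its coefficients in the $[\bar g_k]$ are bounded.

By Lemma 6(b), some $g\in\mathcal Z$ has $\sigma^2:=\|\bar g\|_w^2$ equal to $V$ up to a factor $\tilde O(1)$. If $\sigma^2\le x$, put $p=r-1$ and $S=I_p$.

If $\sigma^2>x$, we add one more vector. The polynomial $\bar g\,\bar g_k$ has the same values and gradients at the reference points as $\bar g'$, for some fixed $g'$ in the span of $\mathcal Z$. On $\mathcal S$, both $w\cdot\bar g$ and $w\cdot\bar g'$ are $O(x)$. Hence

$$
\langle[\bar g],[\bar g_k]\rangle_w=O(x)+\tilde O(V)=\tilde O(\sigma^2).
$$

Let $\beta_r$ be $[\bar g]$ minus its projection on the span of $\beta_1,\dots,\beta_{r-1}$. That projection has norm $\tilde O(\sigma^2)$, so $\|\beta_r\|_w\sim\sigma$. Put $p=r$ and $S=\operatorname{diag}(1,\dots,1,\|\beta_r\|_w)$.

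In either case, write $A$ in an orthonormal basis that starts with the normalized $\beta_1,\dots,\beta_p$. Let $T_j$ be the leading $p\times p$ block of $A^j$. By (7) and the definition of $\mathcal S$, for $1\le j\le K$ the matrix $ST_jS$ is within $O(x)$ of a matrix that depends only on $(w,\theta)$.

Moreover,

$$
\|ST_jS^{-1}\|+\|S^{-1}T_jS\|=\tilde O(1).\tag{17}
$$

This is immediate if $S=I_p$. Otherwise, all lagged covariances involving $g$ vanish in the reference model. So for $k<r$ the entries $(k,r)$ and $(r,k)$ of $ST_jS$ are $\tilde O(\sigma^2)$. Together with $\|T_j\|\le1$, this gives (17).

Partition $A$ into blocks of sizes $p$ and $d=K-1-p$. Put $W_1=A_{11}$ and $W_{j+2}=A_{12}A_{22}^jA_{21}$. Decomposing by the first return to the leading block gives

$$
T_j=\sum_{i=1}^jW_iT_{j-i},\qquad T_0=I.
$$

Thus $W_j$ is a fixed noncommutative polynomial in $T_1,\dots,T_j$. Telescoping products and using (17), we see that $SW_jS$ varies by only $\tilde O(x)$ over admissible $A$.

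Change variables to $SA_{11}S$, $G=SA_{12}$ and $B=A_{21}S$. This multiplies volumes by $(\det S)^{2(K-1)}$, and the new variables are bounded. The first of them lies in a set of volume $\tilde O(x^{p^2})$. When $p,d\geq1$, Lemma 5 applies to $(A_{22},B,G)$; otherwise there is no further constraint to use. The admissible $A$ therefore have volume at most

$$
n^{o(1)}\,x^{p(K-1)}(\det S)^{-2(K-1)}.
$$

In both cases this gives (16).

*Step 3: integration over $(w,\theta)$.* The heaviest state of $S_k$ has weight bounded below, so its emission parameter is within $o(1)$ of $\theta_k^\circ$. At the cost of a constant factor, label this state $k$.

Fix $(w_i,\theta_i)_{i>r}$. Use $w_1,\dots,w_{r-1}$ and $z_k=w_k(\theta_k-\theta_k^\circ)$, $k\le r$, as the remaining coordinates. They lie in a convex set on which $w_1,\dots,w_r$ are bounded below and $z_k=o(1)$. On this set, the map to

$$
\big((w\cdot\bar g_k)_{k<r},\ (w\cdot\bar g_{k,l})_{k\le r,\,l\le2}\big)
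$$

is the identity plus a map with Lipschitz constant $o(1)$. The definition of $\mathcal S$ thus confines these $3r-1$ coordinates to a set of volume $O(x^{3r-1})$.

Finally, for $s\in(0,1)$,

$$
\min(1,x/V)^{K-1}\le\prod_{i>r}\Big(\frac{x}{w_i\,\rho(\theta_i)^2}\Big)^s.
$$

Since $\theta_i$ is two-dimensional, each factor has integral $\tilde O(x^s)$ over $(0,1)\times\Theta_n$. As $s\uparrow1$, the total exponent of $x$ tends to

$$
(3r-1)+(r-1)(K-1)+(K-r)=r(K+1).\qquad∎
$$

**Proof of Lemma 8.** The case $K=1$ is trivial. Otherwise, let $N=(N_{ii'})$ count the transitions of the path, including an added transition from $X_n$ to $X_1$. Its row sums and column sums both equal the visit counts $N_i$. Let $\Xi$ be an independent uniformly distributed flow, and set

$$
\hat F=(N+\Xi)/(n+1).
$$

Then $|w_i-N_i/n|\le1/n$ and $w_i\le(N_i+1)/(n+1)$.

(a) We use a crude form of the path count of Whittle (1955). A path is determined by its first state and by the ordered list of successors of each state. Fix the first and last states, and let $N'$ be $N$ without the added transition. The number of paths with these counts is at most $\prod_i\big(N_i'!/\prod_{i'}N_{ii'}'!\big)$.

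The probability of each such path, integrated over $Q$ with respect to Lebesgue measure, is at most $\prod_i\big(\prod_{i'}N_{ii'}'!/(N_i'+K-1)!\big)$. So the joint density of $(N,\theta)$ is at most $C\prod_i(N_i+1)^{-(K-1)}$.

The entries of $\Xi$ lie in $(0,1)$, so $\hat F$ determines $N$. The Lebesgue density of $(\hat F,\theta)$ is therefore at most

$$
C(n+1)^{K(K-1)}\prod_i(N_i+1)^{-(K-1)}\le C\prod_iw_i^{-(K-1)}.
$$

(b) Along each residue class modulo $j$, the path is a Markov chain with matrix $Q^j$. The states that follow its successive visits to $i$ are independent with law $Q^j(i,\cdot)$. Apply Hoeffding's inequality, with a union bound over the number of visits. Except with negligible probability,

$$
\frac1n\#\{t>M:X_{t-j}=i,\ X_t=i'\}=w_i(Q^j)_{ii'}+\tilde O\big(\sqrt{w_i/n}+1/n\big)
$$

for all $i,i'$ and $j\le L$. No mixing assumption is used. Since $\sum_i|b_i|\sqrt{w_i}\le\sqrt K\|b\|_w$, this compares the first two numbers.

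The case $j=1$ also gives $w_i(\hat Q-Q)_{ii'}=\tilde O(\sqrt{w_i/n}+1/n)$. Now write

$$
\hat Q^j-Q^j=\sum_{l<j}\hat Q^l(\hat Q-Q)Q^{j-l-1}.
$$

We have $b^\top D_w\hat Q^l=\tilde b^\top D_w$, where $\tilde b$ is the image of $b$ under $l$ steps of the time reversal of $\hat Q$. This operation increases neither $\|\cdot\|_w$ nor the maximum norm. Each term of the sum thus contributes $\tilde O(n^{-1/2}\|b\|_w+1/n)$. ∎

**Proof of Lemma 9.** Fix a hidden path on the window $t-M,\dots,t$. Replace each $\theta_i$ by $(z\mu_i,\,1+z^2(v_i-1))$, which multiplies $h_l$ by $z^l$. Consider the product over the window of the emission densities divided by standard normal densities.

This product is analytic in $z$ and bounded by $2$ on $|z|\le n^{c/4}$, because each factor is $1+\tilde O(n^{-c/2})$. Its Taylor series is the Hermite series

$$
\sum_az^{|a|}\,\frac{H_a(t)}{a!}\prod_jh_{a_j}(\theta_{X_{t-j}}).
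$$

By Cauchy's estimate, truncating at degree $R$ causes an error $O(n^{-2})$ at $z=1$. Averaging over hidden paths gives

$$
\frac{p(Y_{t-M:t}\mid\phi)}{p_{\rm w}(Y_{t-M:t})}=1+U_t+O(n^{-2}),\qquad U_t=\sum_{1\le|a|\le R}\frac{m_a(\phi)H_a(t)}{a!}.
$$

The same holds for the window $t-M,\dots,t-1$, with the sum $U_t'$ restricted to $a_0=0$. By stationarity, each $m_a$ here equals one indexed by $\mathcal J$. So $U_t$ and $U_t'$ are $\tilde O(n^{-1/2})$. In particular, the first $M$ observations contribute $o(1)$ to the log-likelihood ratio. By (F3), the whole ratio has logarithm

$$
\sum_{t>M}\Big\{U_t-U_t'-\tfrac12\big(U_t^2-U_t'^2\big)\Big\}+o(1).
$$

The linear part is $n\langle m(\phi),\hat m\rangle$. In the Hermite expansion of $U_t^2-U_t'^2$, the constant term is $\|m(\phi)\|^2$. There are $\tilde O(1)$ other terms, each of degree at most $2R$ and with coefficient $\tilde O(1/n)$. By (8), their sum over $t$ is $\tilde O(n^{-1/2})$. ∎

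**Proof of Lemma 10.** Clearly $e_{K,L}\le e_K$, and the case $K=1$ is trivial. For $L\ge K\geq2$, choose $\gamma=\gamma(Q,b)$ that attains $e_{K,L}$ to within $1/L$. Then $\gamma_1,\dots,\gamma_{K-1}$ are bounded independently of $L$.

The eigenvalues of $A$ in (7) lie in the closed unit disc. Newton interpolation at these eigenvalues expresses $A^{j-1}$ as a combination of $I,A,\dots,A^{K-2}$ with coefficients $O(j^K)$. Hence $|\gamma_j|\le Cj^K$, with $C$ independent of $L$.

Fix $\lambda\in(0,1)$, and let $w$ be the stationary law of $Q$. The matrix $\lambda Q+(1-\lambda)\mathbf 1w^\top$ lies in $\mathcal Q_K^\epsilon$ and gives the autocovariances $\lambda^j\gamma_j$. Therefore

$$
\sqrt{e_K}\le\Big(e_{K,L}+\frac1L+C\sum_{j>L}\lambda^{2j}j^{2K}\Big)^{1/2}+\Big(\sum_{j\ge1}(1-\lambda^j)^2\gamma_j^{*2}\Big)^{1/2}.
$$

Let $L\to\infty$ and then $\lambda\uparrow1$. ∎

## References

Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory* 69.

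*Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents.* Preprint, arXiv:2612.43516.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Carrasco, M., Hu, L. and Ploberger, W. (2014). Optimal test for Markov switching parameters. *Econometrica* 82.

Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2024). Determine the number of states in hidden Markov models via marginal likelihood. arXiv:2405.12343.

Dannemann, J. and Holzmann, H. (2008). Testing for two states in a hidden Markov model. *Canad. J. Statist.* 36.

Douc, R., Moulines, E. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. R. Stat. Soc. B* 79.

Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20.

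Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.

Kasahara, H. and Shimotsu, K. (2018). Testing the number of regimes in Markov regime switching models. arXiv:1801.06862.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

van Havre, Z., Rousseau, J., White, N. and Mengersen, K. (2016). Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

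Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. B* 17.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Yamazaki, K. and Watanabe, S. (2005). Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing* 69.

Zhang, J. and Stine, R. A. (2001). Autocovariance structure of Markov regime switching models and model selection. *J. Time Series Anal.* 22.

Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455.
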